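\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
The Least Order of a Stabilizing Controller for Scalar Undamped Systems: A Sign-change Formula and NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the least order of a proper linear time-invariant controller that stabilizes a scalar, strictly proper, real-rational plant with $G(s)=G(-s)$. Such plants include undamped structures whose sensor and actuator are not colocated. First, the least order is shown to equal one plus the least number of sign changes of a signed measure on the positive half-line with prescribed moments. Second, for an undamped plant whose partial-fraction coefficients change sign $\kappa$ times, the least order is shown to lie between $(\kappa+1)/2$ and $\kappa+1$, whatever the number of modes. In particular, it equals one exactly when the plant or its negative is lossless negative imaginary. Third, computing the least order from binary-encoded data is shown to be NP-hard, even for scalar undamped plants and with no bounds on the controller coefficients. Three examples accompany the results.
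\end{abstract}

\section{Introduction}

An undamped structure stores energy and dissipates none. If it is driven by one force and its position is measured at the same point, its transfer function is a sum of terms $r_i/(s^2+\omega_i^2)$ with $r_i>0$. Such a function is lossless negative imaginary, and its product with $s$ is lossless positive real \cite{anderson}. A first-order controller then suffices for stabilization, however many modes are present. Low order is one of the main attractions of negative imaginary control \cite{lanzon,petersen}.

Lossless negative imaginary systems were introduced in \cite{xiong}. Liu and Chen \cite{liuchen} characterized them by the symmetry $G(s)=G^T(-s)$ together with sign conditions at imaginary poles, and studied their partial-fraction expansion, poles at zero included. Simple optimal controllers for passive networks were obtained in \cite{pates}.

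When the sensor is moved away from the actuator, the scalar symmetry and the expansion in \cite{liuchen} survive, but the signs do not. The usual remedy is phase stabilization, in which filters give each mode the phase that it needs \cite{cannon,wie}. This does not reveal how many controller states are necessary. For a general scalar plant of degree $d$, order $d-1$ is sufficient \cite{brasch} and may be needed \cite{smith}. Stabilizability with a given order is decidable \cite{abj}, and Hermite--Biehler methods describe the stabilizing controllers of some fixed low-order forms \cite{datta}. Several multivariable stabilization problems are NP-hard \cite{blondel}, but those reductions do not produce single-loop plants. To our knowledge, neither the least order for undamped plants nor the complexity of the single-loop problem has been determined.

In this paper we address both questions, for scalar strictly proper plants and proper linear time-invariant controllers. Theorem \ref{th:1} gives an exact formula for the least order when $G(s)=G(-s)$. Theorem \ref{th:2} shows that, for undamped plants, the signs in the partial-fraction expansion determine this order within a factor of two. Theorem \ref{th:3} shows that finding its exact value is NP-hard.

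Section \ref{sec:pre} collects definitions and lemmas. Sections \ref{sec:rel}, \ref{sec:pf} and \ref{sec:np} prove the three theorems in turn, and Section \ref{sec:con} gives conclusions.

\textit{Notation:} Throughout, $\lambda=-s^2$. $\Pol_d$ is the space of real polynomials in $\lambda$ of degree at most $d$, with $\Pol_{-1}=\{0\}$. A polynomial in $s$ is Hurwitz if all its zeros lie in $\mathrm{Re}[s]<0$.

\section{Preliminary results}
\label{sec:pre}

\subsection{Even and undamped transfer functions}

This subsection fixes the classes of plants and controllers.

\begin{definition}
A nonzero scalar strictly proper real-rational function $G(s)$ is \emph{even} if $G(s)=G(-s)$. It is \emph{undamped} if
\begin{equation}
\label{eq:pf}
G(s)=\sum_{i=1}^n\frac{r_i}{s^2+\omega_i^2},\qquad 0\le\omega_1<\dots<\omega_n,
\end{equation}
with real $r_i\neq0$.
\end{definition}

By \cite[Lemma 3]{liuchen}, the function \eqref{eq:pf} is lossless negative imaginary if and only if every $r_i$ is positive. Any even function can be written as
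\[
G(s)=-N(\lambda)/D(\lambda),
\]
where $D$ is monic of degree $n$, $N\in\Pol_{n-1}$, and $N,D$ are coprime.

\begin{definition}
An even $G(s)$ is \emph{stabilizable with order $k$} if there are real polynomials $a,b$ with $\deg b\le\deg a=k$ such that
\begin{equation}
\label{eq:p}
p(s)=D(-s^2)a(s)+N(-s^2)b(s)
\end{equation}
is Hurwitz. The least such $k$ is denoted by $k^*(G)$.
\end{definition}

Here $p$ is the characteristic polynomial of the positive feedback loop with the controller $b/a$. Common Hurwitz factors of $a$ and $b$ are allowed, so order $k$ includes all lower orders. For $k=0$ the polynomial $p$ is even, and hence $k^*(G)\ge1$.

The next lemma is the Hermite--Biehler theorem in partial-fraction form.

\begin{lemma}\cite{gantmacher}
\label{lem:hb}
A real polynomial $p(s)=p_e(\lambda)+sp_o(\lambda)$ of degree $2m$ or $2m+1$, $m\ge1$, is Hurwitz if and only if $p_e$ has exactly $m$ distinct positive zeros $t_1<\dots<t_m$ and
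\begin{equation}
\label{eq:hb}
\frac{p_o(\lambda)}{p_e(\lambda)}=\rho_0+\sum_{j=1}^m\frac{\rho_j}{t_j-\lambda}
\end{equation}
with $\rho_0\ge0$ and $\rho_1,\dots,\rho_m>0$.
\end{lemma}

As a function of $s$, \eqref{eq:hb} is lossless negative imaginary. Thus every stable loop contains such a function, even if the plant is not one.

\subsection{Moments of an even transfer function}

Let $U\in\Pol_{n-1}$ satisfy $UN\equiv1\pmod D$. For a polynomial $F$, let $\Lambda(F)$ be the coefficient of $\lambda^{n-1}$ in the remainder of $UF$ modulo $D$. The \emph{moments} $\mu_i=\Lambda(\lambda^i)$ can be read from
\[
U(\lambda)/D(\lambda)=\sum_{i\ge0}\mu_i\lambda^{-i-1}.
\]
For the plant \eqref{eq:pf}, put $\lambda_i=\omega_i^2$. Then $N(\lambda_i)=r_iD'(\lambda_i)$, and Lagrange interpolation gives
\begin{equation}
\label{eq:w}
\Lambda(F)=\sum_{i=1}^n w_iF(\lambda_i),\qquad w_i=\frac{1}{r_iD'(\lambda_i)^2}.
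\end{equation}

Define $\V_d=\{\alpha D+\beta N:\alpha,\beta\in\Pol_d\}$. The following lemma is a form of the classical duality between Bezout and Hankel matrices; see \cite{fuhrmann}.

\begin{lemma}
\label{lem:dual}
Let $G(s)$ be even.
\begin{enumerate}
\item The bilinear form $\Lambda(F\phi)$ is nondegenerate on $\Pol_{n-1}$.
\item Let $0\le d\le n-1$ and $F\in\Pol_{n+d}$. Then $F\in\V_d$ if and only if $\Lambda(F\phi)=0$ for all $\phi\in\Pol_{n-2-d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta$ be the remainder of $UF$ modulo $D$. If $\beta\ne0$, the first nonzero term of $\Lambda(F),\Lambda(\lambda F),\dots$ is $\Lambda(\lambda^{n-1-\deg\beta}F)$. This proves the first statement. It also shows that the orthogonality in the second statement is equivalent to $\beta\in\Pol_d$. Finally, $\beta$ is the only element of $\Pol_{n-1}$ for which $D$ divides $F-\beta N$, and the quotient lies in $\Pol_d$ when $\beta$ does.
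\end{proof}

\begin{definition}
A \emph{representation} of an even $G(s)$ consists of nodes $0<t_1<\dots<t_m$ and nonzero real weights $c_j$ such that
\begin{equation}
\label{eq:rep}
\Lambda(F)=\sum_{j=1}^m c_jF(t_j)\quad\text{for all }F\in\Pol_{2n-2}.
\end{equation}
The least number of sign changes of $c_1,\dots,c_m$, over all representations with any $m$, is denoted by $S(G)$.
\end{definition}

A representation is thus a finitely supported signed measure on $(0,\infty)$ with moments $\mu_0,\dots,\mu_{2n-2}$. Interpolation gives one with $m\le 2n-1$, so $S(G)\le2n-2$. By Lemma \ref{lem:dual}, every representation has $m\ge n$.

\subsection{Positive functionals}

A linear functional $L$ on $\Pol_d$ is called \emph{positive} if $L(f)>0$ for every nonzero $f\in\Pol_d$ that is nonnegative on $[0,\infty)$. Each such $f$ is a sum of terms $\phi^2$ and $\lambda\phi^2$ lying in $\Pol_d$ \cite{karlin}. Hence $L$ is positive if and only if the Hankel matrices
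\begin{equation}
\label{eq:hankel}
\big[L(\lambda^{i+j})\big]_{i,j=0}^{\lfloor d/2\rfloor},\qquad
\big[L(\lambda^{i+j+1})\big]_{i,j=0}^{\lfloor (d-1)/2\rfloor}
\end{equation}
are positive definite. In particular, positivity is an open condition.

\begin{lemma}
\label{lem:gauss}
Let $L$ be positive on $\Pol_d$, let $g$ be an integer with $2g-1>d$, and let $Y$ be a finite set. Then $L(f)=\sum_{i=1}^g v_if(y_i)$ on $\Pol_d$, with $v_i>0$ and distinct $y_i\in(0,\infty)\setminus Y$.
\end{lemma}
\begin{proof}
Extend $L$ to $\Pol_{2g-1}$, choosing each new moment large enough to keep \eqref{eq:hankel} positive definite. The Gauss quadrature rule of the extension has $g$ distinct real nodes and positive weights. The nodes are positive because $L(\lambda\phi^2)>0$ for nonzero $\phi\in\Pol_{g-1}$. They are the zeros of the monic orthogonal polynomial $\pi_g$. Raising the last moment by $\tau>0$ replaces $\pi_g$ by $\pi_g-\tau\pi_{g-1}/L(\pi_{g-1}^2)$. Since $\pi_g$ and $\pi_{g-1}$ have no common zero, the nodes avoid $Y$ for all but finitely many $\tau$.
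\end{proof}

\section{Relationship between controller order and sign changes}
\label{sec:rel}

The following theorem eliminates the controller from the stabilization problem.

\begin{theorem}
\label{th:1}
Let $G(s)$ be even, of degree $2n$. Then
\[
k^*(G)=S(G)+1.
\]
More precisely, for $1\le k\le2n-1$ the following are equivalent.
\begin{enumerate}
\item $G(s)$ is stabilizable with order $k$.
\item $S(G)\le k-1$.
\item There is a real polynomial $q$ of degree $k-1$, all of whose zeros are real and positive, such that $f\mapsto\Lambda(qf)$ is positive on $\Pol_{2n-1-k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $l=\lfloor k/2\rfloor$, $l'=k-1-l$ and $m=n+l$. Separate the even and odd parts of $a$ and $b$. A polynomial $p$ of degree $2n+k$ then has the form \eqref{eq:p} if and only if
\begin{equation}
\label{eq:split}
p_e\in\V_l,\qquad p_o\in\V_{l'}.
\end{equation}
The equality $\deg a=k$ is automatic, since $\deg N<n$.

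We begin with a calculation that is used in both directions. Suppose that \eqref{eq:rep} holds with $m$ nodes, zero weights being allowed. Let $p_e$ have degree $m$ and vanish at these nodes, and let $p_o\in\Pol_{n+l'}$ satisfy \eqref{eq:hb}. Define $\hat q\in\Pol_{m-1}$ by
\begin{equation}
\label{eq:qhat}
\hat q(t_j)=c_j\rho_j\,p_e'(t_j)^2,\qquad j=1,\dots,m.
\end{equation}
Since $p_o(t_j)=-\rho_jp_e'(t_j)$, for $0\le i\le n-2-l'=m-1-k$ we have
\[
-\Lambda(\lambda^ip_o)=\sum_{j=1}^m\frac{\hat q(t_j)t_j^i}{p_e'(t_j)}.
\]
The right side is the coefficient of $\lambda^{-i-1}$ in the expansion of $\hat q/p_e$ at infinity. Lemma \ref{lem:dual} therefore gives
\begin{equation}
\label{eq:key}
p_o\in\V_{l'}\quad\Longleftrightarrow\quad \hat q\in\Pol_{k-1}.
\end{equation}

(1 $\Rightarrow$ 2) Let $p$ in \eqref{eq:p} be Hurwitz, and take $t_j,\rho_j$ from Lemma \ref{lem:hb}. By \eqref{eq:split} and Lemma \ref{lem:dual}, $\Lambda$ annihilates every multiple of $p_e$ in $\Pol_{2n-2}$. Hence \eqref{eq:rep} holds with some real $c_j$. By \eqref{eq:qhat} and \eqref{eq:key}, $c_j$ has the sign of $\hat q(t_j)$, where $\hat q\in\Pol_{k-1}$. Discarding zero weights leaves a representation with at most $k-1$ sign changes.

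(2 $\Rightarrow$ 3) Take a representation with at most $k-1$ sign changes. Place one zero of $q$ in each gap where the weights change sign, and place the remaining zeros beyond the last node. Choose the sign of $q$ so that $c_jq(t_j)>0$ for all $j$. There are at least $n$ nodes, and a nonzero $f\in\Pol_{2n-2}$ that is nonnegative on $[0,\infty)$ cannot vanish at $n$ positive points. Thus Condition 3 holds.

(3 $\Rightarrow$ 1) By openness, assume that the zeros $\nu_1,\dots,\nu_{k-1}$ of $q$ are distinct. Apply Lemma \ref{lem:gauss} to $f\mapsto\Lambda(qf)$ with $g=n-l'$, avoiding these zeros. The functional $\Lambda(F)-\sum_i v_iF(y_i)/q(y_i)$ annihilates the multiples of $q$ in $\Pol_{2n-2}$. Hence, on $\Pol_{2n-2}$,
\begin{equation}
\label{eq:newrep}
\Lambda(F)=\sum_{i=1}^{n-l'}\frac{v_i}{q(y_i)}F(y_i)+\sum_{i=1}^{k-1}e_iF(\nu_i)
\end{equation}
for some real $e_i$. This formula has exactly $m$ nodes. Its weights have at most $k-1$ sign changes whatever the signs of the $e_i$, because either sign agrees with that of $q$ on one side of $\nu_i$.

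Some $e_i$ may vanish. However, at least $n$ weights in \eqref{eq:newrep} are nonzero, and values and first derivatives at $n$ points span the dual of $\Pol_{2n-2}$. The map from these weights and their nodes to the $2n-1$ moments is therefore a submersion. We may give the vanishing $e_i$ small nonzero values and restore the moments by small changes of the other weights and nodes. This yields a representation $(t_j,c_j)$ with exactly $m$ nodes and at most $k-1$ sign changes.

Choose $\hat q\in\Pol_{k-1}$ with $c_j\hat q(t_j)>0$ for all $j$. Put $p_e=\prod_j(\lambda-t_j)$, define $\rho_j>0$ by \eqref{eq:qhat}, and define $p_o$ by \eqref{eq:hb} with $\rho_0=k-2l$. Then $\deg p_o=n+l'$, and $p=p_e+sp_o$ is Hurwitz of degree $2n+k$ by Lemma \ref{lem:hb}. Lemma \ref{lem:dual} gives $p_e\in\V_l$, and \eqref{eq:key} gives $p_o\in\V_{l'}$. Thus Condition 1 holds.

The formula for $k^*(G)$ follows because $k^*(G)\ge1$ and $S(G)\le2n-2$.
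\end{proof}

\begin{remark}
The proof constructs a controller from $q$. By \eqref{eq:hankel}, positivity in Condition 3 is a pair of linear matrix inequalities in the coefficients of $q$. The nonconvexity of the problem lies in the requirement on the zeros of $q$.
\end{remark}

\begin{remark}
The passage from an annihilating polynomial to a sum of point evaluations, and the counting of sign changes in such sums, go back to Sylvester's work on binary forms; see \cite{reznick}. Theorem \ref{th:1} identifies the least count with a controller order.
\end{remark}

\begin{corollary}
\label{co:zeros}
Let $G(s)$ be even, and let $N$ change sign $z$ times on $(0,\infty)$. Then $k^*(G)\ge n-z$.
\end{corollary}
\begin{proof}
Choose $N_1$ of degree $z$ such that $f=NN_1\ge0$ on $[0,\infty)$. If $1\le k\le n-z-1$, then $f\in\Pol_{2n-1-k}$, and $qN_1\in\Pol_{n-2}$ for every $q\in\Pol_{k-1}$. Hence $\Lambda(qf)=0$, and Condition 3 fails.
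\end{proof}

\begin{example}
The two-mass-spring plant $1/(s^2(s^2+2))$ has $(\mu_0,\mu_1,\mu_2)=(0,-1,-2)$. Since $\mu_0=0$, order one is impossible. For $q=1-\lambda$ we have $\Lambda(q)=\Lambda(\lambda q)=1$, so $k^*=2$, in agreement with \cite{henrion}. The plant $1/(s^4+1)$ has moments $(0,-1,0)$. For $k=2$, positivity forces both coefficients of $q$ to be negative. The zero of $q$ is then negative, so $k^*=3$.
\end{example}

\section{Least order in partial-fraction conditions}
\label{sec:pf}

This section considers the undamped plant \eqref{eq:pf}. Let $\kappa$ be the number of sign changes of $r_1,\dots,r_n$. Let $k_0$ be the least $k\ge1$ such that deleting at most $\lfloor k/2\rfloor$ terms of this sequence can leave at most $k-1$ sign changes. Both numbers depend only on the signs.

\begin{lemma}
\label{lem:count}
Let $G(s)$ be undamped, and let $q$ satisfy Condition 3 of Theorem \ref{th:1}. Then $r_iq(\lambda_i)>0$ for all but at most $\lfloor k/2\rfloor$ indices $i$.
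\end{lemma}
\begin{proof}
Let $\phi$ be the product of $\lambda-\lambda_i$ over the indices with $r_iq(\lambda_i)>0$. By \eqref{eq:w}, $\Lambda(q\phi^2)\le0$. Hence $2\deg\phi\ge2n-k$.
\end{proof}

\begin{theorem}
\label{th:2}
Let $G(s)$ be undamped. Then
\[
\frac{\kappa+1}{2}\le k_0\le k^*(G)\le\kappa+1.
\]
For any frequencies $0<\omega_1<\dots<\omega_n$ and any signs, some magnitudes $|r_i|$ give $k^*(G)=k_0$, and some give $k^*(G)=\kappa+1$.
\end{theorem}
\begin{proof}
(Bounds) Choose $q$ of degree $\kappa$, with positive zeros, such that $r_iq(\lambda_i)>0$ for all $i$. A polynomial that is nonnegative on $[0,\infty)$ and vanishes at every $\lambda_i$ has at least $2n-1$ zeros, counted with multiplicity. By \eqref{eq:w}, Condition 3 holds with $k=\kappa+1$. Lemma \ref{lem:count} gives $k_0\le k^*(G)$. Deleting one term removes at most two sign changes, so $\kappa\le k_0-1+2\lfloor k_0/2\rfloor\le2k_0-1$.

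(Attainment of $k_0$) Put $k=k_0$, and let $I$ be the set of retained indices. Choose $q$ of degree $k-1$, with positive zeros, such that $r_iq(\lambda_i)>0$ on $I$. Since $2|I|>2n-1-k$, the functional $\sum_{i\in I}w_iq(\lambda_i)f(\lambda_i)$ is positive on $\Pol_{2n-1-k}$. Take $|r_i|$ large for $i\notin I$. The remaining weights $w_i$ are then small, and Condition 3 holds by openness.

(Attainment of $\kappa+1$) Select $\kappa+1$ indices with alternating signs. The divided difference at their nodes has alternating weights and annihilates $\Pol_{\kappa-1}$. Use these weights, with the appropriate overall sign, and give the other nodes small weights of the prescribed signs. A small correction of $\kappa$ selected weights restores $\Lambda=0$ on $\Pol_{\kappa-1}$. Define $r_i$ by \eqref{eq:w}. For every $k\le\kappa$, Condition 3 fails at $f=1$.
\end{proof}

\begin{corollary}
\label{co:ni}
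Let $G(s)$ be undamped.
\begin{enumerate}
\item $k^*(G)=1$ if and only if $G(s)$ or $-G(s)$ is lossless negative imaginary.
\item If every maximal run of equal signs in $r_1,\dots,r_n$ has more than $\kappa/2$ terms, then $k^*(G)=\kappa+1$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $k_0=1$ exactly when $\kappa=0$. In the second case, deleting at most $\kappa/2$ terms removes no run, so $k_0=\kappa+1$.
\end{proof}

\begin{remark}
The upper bound $\kappa+1$ is the count suggested by phase stabilization \cite{wie}, with one phase reversal for each sign change. The lower bound shows that no proper linear time-invariant design saves more than half of these states. This includes unstable and high-gain controllers.
\end{remark}

\begin{example}
Some saving is possible. Consider
\[
G(s)=\frac{1}{s^2+1}-\frac{8}{s^2+2}+\frac{1}{s^2+3},
\]
for which $\kappa+1=3$ and $w=(\frac14,-\frac18,\frac14)$. For $q=4-\lambda$, the matrices \eqref{eq:hankel} are
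\[
\frac14\begin{pmatrix}3&4\\4&8\end{pmatrix}>0,\qquad
\frac14\begin{pmatrix}4&8\\8&22\end{pmatrix}>0.
\]
Together with Corollary \ref{co:ni}, this gives $k^*=2$. Indeed, the controller $(2s^2+s+5)/(2s^2+2s+2)$ produces, up to a constant factor, the Hurwitz polynomial
\begin{align*}
s^8&+s^7+13s^6+9s^5+56s^4\\
&+23s^3+93s^2+14s+46.
\end{align*}
\end{example}

\begin{example}
Consider a chain of $n$ masses joined by springs, with a force on mass $i$ and a position sensor on mass $j\ge i$. Assume that no mode vanishes at either mass. Up to a constant, $N$ is the product of two principal minors of the tridiagonal dynamic stiffness matrix: the leading one of order $i-1$ and the trailing one of order $n-j$.

Let $i=1$. Corollary \ref{co:zeros} gives $k^*\ge j$. The $j$th component of a mode is its first component times a fixed polynomial of degree $j-1$ in the squared frequency. Thus $\kappa\le j-1$, and $k^*=j$.

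Now let the chain be mirror symmetric, with $n$ even, $i=n/2$ and $j=i+1$. The two minors coincide, so $N$ does not change sign. Hence $n\le k^*\le\kappa+1\le n$. Moving the sensor by one mass therefore raises the least order from $1$ to $2$ at the end of this chain, and from $1$ to $n$ at its centre.
\end{example}

\section{NP-hardness of the least order}
\label{sec:np}

The next theorem shows that the gap in Theorem \ref{th:2} cannot be closed by a polynomial-time algorithm unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
\label{th:3}
The following problem is NP-hard. Given rational numbers $0<\omega_1^2<\dots<\omega_n^2$, nonzero rational numbers $r_i$ and an integer $k$, all in binary, decide whether the plant \eqref{eq:pf} is stabilizable with order $k$.
\end{theorem}

We reduce from the NP-complete problem PARTITION \cite{garey}: given positive integers $A_1,\dots,A_M$, decide whether $\sum_jA_j\sigma_j=0$ for some $\sigma_j\in\{-1,1\}$. Each sign is encoded by the position of two zeros of $q$ in a cluster of five modes. The two matrices \eqref{eq:hankel} then bound $\sum_jA_j\sigma_j$ from opposite sides.

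\subsection{A cluster of five modes}

For a function $F(x)$, define
\[
\Gamma(F)=\tfrac16\big[F(-2)-7F(-1)+30F(0)-7F(1)+F(2)\big].
\]
Its values at $1,x,\dots,x^5$ are $3,0,-1,0,3,0$. For $\sigma=\pm1$, it follows that
\begin{equation}
\label{eq:gam}
\begin{aligned}
\Gamma((x-\sigma)^2)&=2,&\Gamma((x-\sigma)^3)&=0,\\
\Gamma((x-\sigma)^4)&=0,&\Gamma(x(x-\sigma)^4)&=-8\sigma.
\end{aligned}
\end{equation}
For $Q=\alpha x^2+\beta x+\gamma$, we have $\Gamma(Q)=3\gamma-\alpha$ and
\begin{equation}
\label{eq:Qt}
\Gamma\big(Q\cdot(x-t)^2\big)=3\alpha-\gamma+2t\beta+t^2(3\gamma-\alpha).
\end{equation}
Let $\Phi(Q)$ be the minimum of \eqref{eq:Qt} over $|t|\le2$.

\begin{lemma}
\label{lem:gadget}
If $\beta^2\ge4\alpha\gamma$ and $3\gamma\ge\alpha$, then $\Phi(Q)\le0$. Equality requires $Q=\alpha(x-\sigma)^2$ with $\alpha\ge0$ and $\sigma=\pm1$.
\end{lemma}
\begin{proof}
If $\gamma>3\alpha$, take $t=0$. Otherwise $\alpha/3\le\gamma\le3\alpha$, so $\alpha\ge0$. If $\alpha=0$, then $\gamma=0$ and $\Phi(Q)=-4|\beta|$. If $\alpha>0$, take
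\begin{equation}
\label{eq:t}
t=-\mathrm{sgn}(\beta)\sqrt{\alpha/\gamma}.
\end{equation}
Then $|t|\le\sqrt3$, and \eqref{eq:Qt} equals
\[
-\frac{(\alpha-\gamma)^2}{\gamma}-2\sqrt{\frac{\alpha}{\gamma}}\,\big(|\beta|-2\sqrt{\alpha\gamma}\big).
\]
Both terms are nonpositive, and both vanish only if $\gamma=\alpha$ and $|\beta|=2\alpha$.
\end{proof}

\subsection{Construction of the plant}

Fix an instance of PARTITION of bit length $\ell$. All constants implied by $O(\cdot)$ below are at most $2^{\mathrm{poly}(\ell)}$ and are independent of the parameters $\eps$ and $H$. All exponents of $\eps$ in error terms are absolute constants. Consequently, the required smallness of $\eps$ is ensured by taking $\eps=2^{-P(\ell)}$ for a sufficiently large fixed polynomial $P$.

For $j=1,\dots,M$, put $W_j=(j+1)A_j/8$ and
\[
\Gamma_j(F)=W_j\Gamma(F)+\eps\Big[\frac{A_j}{16}\big(F(-1)-F(1)\big)+\frac{F(0)}{2M^2}\Big].
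\]
Let $X=\prod_{j=1}^M(\lambda-j)$, $X_j=X/(\lambda-j)$ and $z_j=\eps/(\lambda-j)$. For a function $F(\lambda)$, define its local forms by
\[
[F]_{j,d}(x)=\frac{F(j+\eps x)}{\big(\eps X_j(j+\eps x)\big)^d}.
\]
They satisfy $[F_1F_2]_{j,d_1+d_2}=[F_1]_{j,d_1}[F_2]_{j,d_2}$.

Put $e=6M-3$. Take $4M(e+1)$ points that divide $(0,\eps^2)$ into equal parts. Split them, in increasing order, into groups $Y_0,\dots,Y_e$ of $4M$ points each. Let $Z$ be the monic polynomial with these points as zeros. For a positive integer $H$, chosen below, define
\begin{equation}
\label{eq:Lam}
\begin{aligned}
\Lambda(F)={}&\sum_{j=1}^M\Gamma_j\Big(\Big[\frac{F}{\lambda^eZ^2}\Big]_{j,4}\Big)\\
&+H\sum_{i=0}^e(-1)^{e-i}\sum_{y\in Y_i}F(y).
\end{aligned}
\end{equation}
This is a sum of evaluations at $n=5M+\deg Z$ distinct positive rational nodes, with nonzero rational weights. Solving \eqref{eq:w} for $r_i$ gives an undamped plant $G(s)$ with this functional. Set $k=8M-2$. Then
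\begin{equation}
\label{eq:deg}
\begin{gathered}
k-1=e+2M,\qquad \lfloor k/2\rfloor<4M,\\
2n-1-k=2(M+\deg Z)+1.
\end{gathered}
\end{equation}

Let $q_0$ be any monic polynomial of degree $e$ with all zeros in $(0,\eps^2)$. At the nodes $j+\eps x$ we have $q_0/\lambda^e=1+O(\eps^2)$. Hence
\begin{equation}
\label{eq:loc}
\Lambda(q_0Z^2F)=\sum_j\Gamma_j([F]_{j,4})+O(\eps^2)
\end{equation}
for every polynomial $F$ whose local forms $[F]_{j,4}$ are $O(1)$ on $|x|\le2$.

\begin{lemma}
\label{lem:exp}
Let $0<c\le1$ and $\sigma_j=\pm1$. Let $P_j$ be real monic quartics with $P_j=(x-\sigma_j)^4+O(\eps^c)$ coefficientwise, and put $F=\prod_j\eps^4P_j((\lambda-j)/\eps)$. Then, for $h\in\{1,\lambda\}$,
\[
\Lambda(q_0Z^2hF)=\sum_j\theta_j\Gamma(P_j)+\eps B_h+O(\eps^{1+c}),
\]
where $\theta_j>0$ and
\[
B_1=\frac1{2M}+\sum_jA_j\sigma_j,\qquad
B_\lambda=\frac{M+1}{4M}-\sum_jA_j\sigma_j.
\]
\end{lemma}
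\begin{proof}
We have $[hF]_{j,4}(x)=P_j(x)T_j(j+\eps x)$, where
\[
T_j(\lambda)=h(\lambda)\prod_{i\ne j}z_i^4P_i(1/z_i).
\]
On the disc $|\lambda-j|\le1/2$, $T_j-h=O(\eps)$. Cauchy's estimate gives
\[
T_j(j+\eps x)=T_j(j)+\eps xh'+O(\eps^2),\qquad |x|\le2.
\]
Put $\theta_j=W_jT_j(j)>0$. By \eqref{eq:gam}, the $j$th term of \eqref{eq:loc} equals
\[
\theta_j\Gamma(P_j)+\eps\Big[h(j)\Big(A_j\sigma_j+\frac1{2M^2}\Big)-8W_j\sigma_jh'\Big]
\]
up to $O(\eps^{1+c})$. Now sum over $j$ and use $8W_j=(j+1)A_j$.
\end{proof}

\subsection{Proof of Theorem \ref{th:3}}

We use the {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{bcr}. It states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^c$ for some $C,c>0$. It will be applied only to fixed functions on $[-1,1]^3$, so $C$ and $c$ are absolute.

\begin{proof}
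We show that $G(s)$ is stabilizable with order $k$ if and only if the instance has a partition.

(Necessity) Let $q$ satisfy Condition 3 of Theorem \ref{th:1}. By Lemma \ref{lem:count} and \eqref{eq:deg}, each group $Y_i$ contains a point at which $(-1)^{e-i}q>0$. Hence $q=q_0q_1$, where $q_0$ is as in \eqref{eq:loc}, and $q_1$ has degree $2M$ and only real zeros. Expand
\begin{equation}
\label{eq:q1}
\frac{q_1}{X^2}=\alpha+\sum_j(\beta_jz_j+\gamma_jz_j^2).
\end{equation}
Scale $q$ by a positive number so that the largest of $|\alpha|,|\beta_j|,|\gamma_j|$ is $1$. With $Q_j=\alpha x^2+\beta_jx+\gamma_j$, we have
\begin{equation}
\label{eq:q1loc}
[q_1]_{j,2}=Q_j+O(\eps)\quad\text{on the disc }|x|\le2.
\end{equation}

\emph{Step 1: each $Q_j$ almost has real zeros.} Suppose that $\Delta_j=4\alpha\gamma_j-\beta_j^2>64\eps^2$. Then $\alpha+\beta_jz+\gamma_jz^2$ has a zero with imaginary part $\eta=\sqrt{\Delta_j}/(2|\gamma_j|)>4\eps$. On the circle of radius $\eta/2$ about that zero, its modulus is at least $\frac34|\gamma_j|\eta^2\ge\frac3{16}\Delta_j$. When $z_j$ lies in the enclosed disc, $|\lambda-j|\le1/2$, so the other terms of \eqref{eq:q1} are $O(\eps)$. Since $q_1$ has no nonreal zero, Rouch\'e's theorem forces $\Delta_j=O(\eps)$. In every case, therefore,
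\begin{equation}
\label{eq:s1}
4\alpha\gamma_j-\beta_j^2\le O(\eps).
\end{equation}

\emph{Step 2: each cluster selects a sign.} By Condition 3 and \eqref{eq:deg},
\begin{equation}
\label{eq:test}
\Lambda(q_0Z^2hq_1\phi^2)>0
\end{equation}
for $h\in\{1,\lambda\}$ and all nonzero $\phi\in\Pol_M$. Take $h=1$. For $\phi=\eps X_j$, we have $[\phi]_{j,1}=1$ and $[\phi]_{i,1}=O(\eps)$ for $i\ne j$. For $\phi=X-\eps\sum_jt_jX_j$ with $|t_j|\le2$, we have $[\phi]_{j,1}=x-t_j+O(\eps)$. With \eqref{eq:loc} and \eqref{eq:q1loc}, these choices give
\begin{equation}
\label{eq:s2}
\alpha-3\gamma_j\le O(\eps),\qquad \sum_jW_j\Phi(Q_j)\ge-O(\eps).
\end{equation}

Let $\Psi(Q)=\max\{0,\,4\alpha\gamma-\beta^2,\,\alpha-3\gamma\}$. By \eqref{eq:s1} and \eqref{eq:s2}, $\Psi(Q_j)=O(\eps)$. Below, $c\in(0,1]$ denotes an absolute constant that may decrease at each use. Lemma \ref{lem:gadget} and the {\L}ojasiewicz inequality, applied to $\Psi$ and $\max\{\Phi,0\}$, give $\Phi(Q_j)\le O(\eps^c)$. The sum in \eqref{eq:s2} then gives $|\Phi(Q_j)|=O(\eps^c)$.

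By Lemma \ref{lem:gadget}, $\Psi+|\Phi|$ vanishes only on the nonnegative multiples of $(x\pm1)^2$. Apply the inequality again, to this function and the distance from those multiples. The $Q_j$ share the leading coefficient $\alpha$, and their largest coefficient has modulus $1$. Hence there are signs $\sigma_j$ such that
\[
Q_j=\tfrac12(x-\sigma_j)^2+O(\eps^c),\qquad j=1,\dots,M.
\]
In particular, $\alpha>0$. By \eqref{eq:q1loc} and Rouch\'e's theorem, $q_1$ has two zeros $j+\eps\xi_j$ and $j+\eps\xi_j'$ with $\xi_j,\xi_j'=\sigma_j+O(\eps^c)$. These account for all $2M$ zeros, and they are real.

\emph{Step 3: the signs form a partition.} Put $t_j=\sigma_j/(\xi_j\xi_j')^{1/2}$ and
\[
P_j=(x-\xi_j)(x-\xi_j')(x-t_j)^2.
\]
This is the choice \eqref{eq:t} for the quadratic $(x-\xi_j)(x-\xi_j')$, so $\Gamma(P_j)\le0$. For $\phi=\prod_j(\lambda-j-\eps t_j)$, we have $q_1\phi^2=\alpha F$, with $F$ as in Lemma \ref{lem:exp}. That lemma and \eqref{eq:test} give $B_1,B_\lambda\ge-O(\eps^c)$. Thus the integer $\sum_jA_j\sigma_j$ has modulus at most $\frac12+O(\eps^c)$, and it is zero.

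(Sufficiency) Suppose that $\sum_jA_j\sigma_j=0$. Then $B_1,B_\lambda\ge1/(2M)$. Put $\phi_0=\prod_j(\lambda-j-\eps\sigma_j)$ and $q=q_0\phi_0^2$, where $q_0$ has one zero midway between each two consecutive groups $Y_i$. The polynomial $q$ has degree $k-1$ and positive zeros, and $(-1)^{e-i}q>0$ on $Y_i$.

Fix $h\in\{1,\lambda\}$ and consider the form $\Lambda(qhZ^2\phi^2)$ on $\Pol_M$. By \eqref{eq:gam}, \eqref{eq:loc} and Lemma \ref{lem:exp} with $c=1$, its matrix in the basis $\phi_0,\eps X_1,\dots,\eps X_M$ is
\[
\begin{pmatrix}
\eps B_h+O(\eps^2)&O(\eps)\\
O(\eps)&\mathrm{diag}\big(2W_jh(j)\big)+O(\eps)
\end{pmatrix}.
\]
The lower right block is positive definite, and its Schur complement is $\eps B_h+O(\eps^2)>0$. So this form is positive definite.

On $\Pol_{M+\deg Z}$, the two sums in \eqref{eq:Lam} split the form $\Lambda(qh\psi^2)$ as $R_0+HR_1$. Here $R_1$ is positive semidefinite with kernel $Z\Pol_M$, and $R_0$ has just been shown to be positive definite on that kernel. Hence $R_0+HR_1>0$ for large $H$. In the monomial basis, its leading principal minors are polynomials in $H$. Their rational coefficients have bit length polynomial in $\ell$, uniformly in the signs $\sigma_j$. By Cauchy's root bound, $H=2^{P'(\ell)}$ is large enough for a fixed polynomial $P'$. With this $H$, Condition 3 holds by \eqref{eq:deg}, and $G(s)$ is stabilizable with order $k$.

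Finally, $n=O(M^2)$ with an absolute constant, and $\eps$ and $H$ have polynomially many digits. The numbers $\omega_i^2$, $r_i$ and $k$ are therefore computed from the instance in polynomial time.
\end{proof}

\begin{remark}
In contrast to the problems in \cite{blondel}, Theorem \ref{th:3} concerns one plant with one input and one output, and the order is the only constraint on the proper controller. Least-order stabilization is consequently NP-hard for general scalar plants as well. The reduction uses closely spaced frequencies and widely differing coefficients. It does not establish NP-hardness in the strong sense.
\end{remark}

\section{Conclusions}
\label{sec:con}

For scalar strictly proper even plants, the least order of a stabilizing controller has been identified as one plus the least number of sign changes in a truncated moment problem. For undamped plants, the signs in the partial-fraction expansion determine this order within a factor of two. Up to sign, the lossless negative imaginary plants are exactly the undamped plants that need only one controller state. Computing the exact order has been shown to be NP-hard. A corresponding formula for plants with several inputs or outputs is not obtained here.

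\end{document}
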